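\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tint}{\tau_{\rm int}}
\newcommand{\trel}{t_{\rm rel}}

\title{A cube-root law for non-reversible sampling of districting maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

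\begin{abstract}
Herschlag, Mattingly, Sachs and Wyse proposed to accelerate the single node flip sampler for districting plans by giving each district boundary a momentum. We determine the exact order of the acceleration for two-district plans of minimal boundary length on a lattice of width $n$, with population tolerance $20n\le A\le n^2$. If the flow is implemented so that only the population constraint causes rejections, its worst-case autocorrelation time is of order $n^{10/3}A^{-1/3}$ proposals. Every reversible single-flip chain needs at least order $n^3+A^2$. When the tolerance is a fixed percentage, these orders are $n^{8/3}$ and $n^4$. The main step is to show that the totally asymmetric exclusion process forgets its initial state at the Kardar--Parisi--Zhang rate long before it mixes: on mean-zero functions its semigroup has $L^2$ norm $1-\Theta(t^{4/3}/n^2)$ for $2\le t\le n$.
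\end{abstract}
\maketitle

\section{Introduction}

An enacted districting plan is commonly assessed against an ensemble of plans sampled from a non-partisan distribution \cite{MV}. The simplest sampler is the single node flip chain, which reassigns one boundary precinct at a time. It is reversible, its boundaries move diffusively, and it is slow on large maps \cite{NDS}.

Lifting is a general device for removing diffusive behavior \cite{DHN,CLP}. In its most common form \cite{TCV}, every move is given an orientation, and a momentum $\theta=\pm1$ decides which orientation is allowed. Herschlag, Mattingly, Sachs and Wyse \cite{HMSW} brought this idea to redistricting. In their \emph{district-to-district flow}, one district takes precincts from a neighbor until a proposal is rejected, and then the roles are exchanged. They established invariance and conditions for ergodicity, and they studied efficiency numerically. In their two-district experiment this flow did about as well as the tempered reversible chain, which they attributed to the absence of cycles in the district graph.

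Existing theory does not decide whether such a flow can change the order of the relaxation time. General comparison theorems \cite{AL,GM} show that lifting loses little. Gains by a power of the system size are well understood when the momentum drives the only slow coordinate, as on a path \cite{DHN} or in the Curie--Weiss model \cite{BR}. A district boundary, however, has many slow modes, and the momentum drives just one of them, the population.

The closest earlier results concern exclusion processes. Kapfer and Krauth \cite{KK} treated the totally asymmetric simple exclusion process (TASEP) as a lifting of symmetric exclusion; see also \cite{EK}. Schmid \cite{S} and Schmid and Sly \cite{SS} proved that it mixes in time of order $n^{3/2}$, on the open segment at the triple point and on the half-filled circle. In those results the momentum never reverses. A population constraint forces a reversal after a time of order at most $n$. The backward run is the time reversal of the forward run, and so it might undo what the forward run achieved.

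In this article we show that it does not, and we compute the gain. For a lattice ensemble with exponentially many plans, runs of duration $T$ accelerate the relaxation of the shape of the boundary by a factor of exact order $T^{1/3}$. We obtain matching upper and lower bounds, without logarithms, jointly in the size of the map, the population tolerance and the rate of additional momentum reversals. To our knowledge this is the first proof that lifting changes the order of the relaxation time of a districting chain. The gain depends on one detail of the implementation: the proposal must hold when it selects an illegal flip. If it is instead renormalized over the legal flips, as in \cite[Algorithm 4]{HMSW}, we prove that the gain for the shape is lost.

Section \ref{sec:expo} describes the results informally, and Section \ref{sec:model} defines the ensemble and the samplers. Section \ref{sec:run} treats a single run of the flow. Section \ref{sec:main} states the main theorem. The proofs are collected in Appendix \ref{sec:proofs}.

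\section{Exposition of the main results}\label{sec:expo}

We divide a rectangular state of width $n$ into a northern and a southern district, with a boundary that is as short as possible. The populations may deviate from equality by $A$ precincts. For a fixed percentage tolerance, $A=\varepsilon n^2$, the number of proposals needed to decorrelate the slowest observable has the following order.
\begin{center}
\smallskip
\begin{tabular}{ll}
\hline
Best reversible single-flip chain & $n^4$\\
Flow with renormalized proposals & at least $n^3$\\
Flow with holding & $n^{8/3}$\\
\hline
\end{tabular}
\smallskip
\end{center}
Making the population move ballistically can explain a reduction from $n^4$ to $n^3$, the diffusive cost of changing the shape of the boundary. The further reduction is a nonlinear effect.

Measure time in sweeps of order $n$ proposals, so that a run lasts a time $T\approx A/n$. During a run the boundary is a growing interface. Its final position is determined by a sparse set of its initial points, spaced about $T^{2/3}$ apart. The initial shape between these points is forgotten, and the backward run has to draw it afresh. A pair of runs should therefore act like a resampling of blocks of length $T^{2/3}$. About $(n/T^{2/3})^2$ such resamplings are needed, which takes time $n^2/T^{1/3}$.

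The difficulty is to prove this for every observable. An arbitrary observable may be concentrated on atypical boundaries, for which the picture fails. We expand it in products of steps and move only the leftmost step of each product. That step sees an equilibrium environment on its left, so we only need to understand forgetting in equilibrium.

\section{Sampling redistricting plans}\label{sec:model}

Throughout, $n$ exceeds an absolute constant, $m=n+1$, and $A$ is an integer with $20n\le A\le n^2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

\subsection{The space and distribution of plans}
The precincts are the integer points $(x,y)$ with $0\le x\le n$, $-4n<y\le4n$ and $x+y$ odd. Each has unit population, and $(x,y)$ is adjacent to $(x\pm1,y\pm1)$. This is a square lattice placed diagonally. The two bottom rows belong to the southern district and the two top rows to the northern district.

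Any two consecutive columns form a path from bottom to top, so a plan has at least $n$ cut edges. Equality holds exactly when the southern district is $\{(x,y):y<h_x\}$ for a \emph{boundary}
\[
h=(h_0,\dots,h_n),\qquad h_x\equiv x \pmod 2,\qquad \eta_x:=h_x-h_{x-1}\in\{-1,1\}.
\]
Both districts are then connected. We call $\eta\in\{-1,1\}^n$ the \emph{shape} of $h$. The southern population exceeds half of the total by
\[
a(h)=\frac12\sum_{x=0}^n\big(h_x-(x\bmod2)\big).
\]
The target measure $\pi$ is uniform on
\[
\Xi=\{h:\ |a(h)|\le A\}.
\]
All these boundaries fit inside the rectangle. Thus $\pi$ is the zero-temperature limit of the Gibbs measure whose score is the number of cut edges, under a hard population constraint. Boundaries with the same shape are vertical translates of each other, and $a(h+2)=a(h)+m$. Hence $|\Xi|\asymp2^nA/m$, and the law of the shape under $\pi$ is within constant factors of the uniform measure $\mu$ on $\{-1,1\}^n$.

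\subsection{The single node flip chain and the district-to-district flow}
Call $x$ a \emph{valley} of $h$ if $h_x$ is lower than each neighboring height, and a \emph{peak} if it is higher. The flips that preserve the boundary length raise a valley by $2$ or lower a peak by $2$. We write $h^x$ and $\eta^x$ for the result. Let $c_x^+$ be $1$ at an interior valley, $1/2$ at a valley $x\in\{0,n\}$, and $0$ otherwise. Define $c_x^-$ in the same way for peaks. Every maximal monotone stretch of $h$ has one low end and one high end. Therefore
\begin{equation}\label{eq:Z}
\sum_xc_x^+=\sum_xc_x^-=Z(\eta):=\frac m4-\frac14\sum_{x=1}^{n-1}\eta_x\eta_{x+1}\le\frac n2 .
\end{equation}
For functions on $\Xi$, put
\[
L_\Xi^\pm v(h)=\sum_{x:\,h^x\in\Xi}c_x^\pm(h)\big(v(h^x)-v(h)\big).
\]
The \emph{single node flip chain} has generator $\cS=(L_\Xi^++L_\Xi^-)/2$ and Dirichlet form $\cE_\Xi(v)=\langle v,-\cS v\rangle_\pi$. The \emph{district-to-district flow} on $\Xi\times\{-1,1\}$, with additional reversals at rate $\lambda\ge0$, has generator
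\begin{equation}\label{eq:gen}
(\cL f)_\pm=L_\Xi^\pm f_\pm+D_\pm\,(f_\mp-f_\pm),\qquad D_\pm=\lambda+Z\,\one\{a=\pm A\},
\end{equation}
where $f_\pm=f(\cdot,\pm1)$. Equip $\Xi\times\{-1,1\}$ with the uniform measure, and let $\mathsf J$ reverse the momentum. By \eqref{eq:Z}, the operators $L_\Xi^+-D_+$ and $L_\Xi^--D_-$ are adjoint. This gives skew detailed balance, $\cL^*=\mathsf J\cL\mathsf J$, so the uniform measure is invariant.

As an algorithm, the flow with $\lambda=0$ repeats the following step at rate $n/2$.
\begin{enumerate}
\item Choose one of the $n$ cut edges uniformly. Propose to reassign its northern endpoint if $\theta=1$, and its southern endpoint if $\theta=-1$.
\item If this would lengthen the boundary, do nothing.
\item Otherwise, accept if the population constraint is respected, and reverse $\theta$ if it is not.
\end{enumerate}
This is an instance of the general algorithm \cite[Algorithm 1]{HMSW}. Step (2) is a holding move of the proposal, and its acceptance ratio is $1$ by \eqref{eq:Z}. Continuous-time lifts with minimal reversal rates appear in \cite{PG}.

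\subsection{Measures of efficiency}
The \emph{worst-case integrated autocorrelation time} and the \emph{relaxation time} are
\[
\tint=\sup_g\frac{\langle g,(-\cL)^{-1}g\rangle}{\|g\|^2},\qquad
\trel=\inf\{t:\ \|e^{t\cL}\|_0\le e^{-1}\}.
\]
Here $g$ ranges over nonzero mean-zero functions of the plan, and $\|\cdot\|_0$ is the $L^2$ operator norm on mean-zero functions. The asymptotic variance of the time average of $g$ is $2\langle g,(-\cL)^{-1}g\rangle$. Integrating the semigroup gives $\tint\lesssim\trel$. For a reversible chain both times equal the inverse spectral gap.

\section{Dissipation along a single run}\label{sec:run}

\subsection{The unconstrained flow}
Fix $\theta=1$ and drop the constraint on $a(h)$, allowing all heights. Give the sites $1,\dots,n-1$ Poisson clocks of rate $1$, and the sites $0,n$ clocks of rate $1/2$. When $x$ rings, set
\begin{equation}\label{eq:update}
h_x\leftarrow1+\min\{h_y:\ |y-x|=1\}.
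\end{equation}
We write $\omega$ for the clocks and $\Phi_t$ for the resulting random map on boundaries. Let $\Omega_t$ be the event that there are at most $3nt$ rings by time $t$. Then $\PP(\Omega_t^c)\le e^{-nt}$.

The shape $\eta(t)$ is the open TASEP with both boundary rates equal to $1/2$. It preserves $\mu$. We write $L$ for its generator and $P_t$ for its semigroup. Unmarked norms and expectations of functions of the shape refer to $\mu$, with $\omega$ independent of $\eta$. Let $\sigma_x$ exchange $\eta_x$ and $\eta_{x+1}$, and let $\sigma_0$ and $\sigma_n$ change the sign of $\eta_1$ and of $\eta_n$. Then
\begin{equation}\label{eq:form}
\cE(f):=\langle f,-Lf\rangle=\frac12\EE\sum_xc_x^+|f(\eta^x)-f(\eta)|^2\asymp\sum_{x=0}^n\|f\circ\sigma_x-f\|^2 .
\end{equation}

We use three known facts about exclusion processes. The first two concern the dynamics \eqref{eq:update} on $\ZZ$, with all clocks of rate $1$.
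\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} If the initial steps are independent fair signs, then $x\mapsto\EE[\eta_0(0)\eta_x(t)]$ is a probability distribution on $\ZZ$. Its second moment is $O(t^{4/3})$ for $t\ge1$ \cite[(2.10) and Theorem 2.2]{BS}.
\item\label{F2} Let $\beta_t$ be the height function started from the wedge $|y|$. For each fixed $C$, the variables $t^{-1/3}\max_{|y|\le Ct^{2/3}}|\beta_t(y)-t/2|$ are tight as $t\to\infty$. This is a consequence of convergence to the Airy process; see \cite{J} and \cite[Theorem 1.1]{ACH} with $q=0$.
\item\label{F3} Symmetric exclusion on a closed segment of length $\ell$ has spectral gap $\gtrsim\ell^{-2}$, uniformly in the number of particles \cite{CLR}.
\end{enumerate}

\subsection{Forgetting a block}
Let $B=\{x_0-r+1,\dots,x_0+r\}$. Draw $\eta$ from $\mu$, and obtain $\eta'$ by uniformly permuting the steps in $B$. Let $h,h'$ have these shapes and satisfy $h_0=h'_0$. The next lemma says that the flow can erase the difference between $h$ and $h'$ in time $r^{3/2}$. Conditioning on this event has a bounded cost on average.

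\begin{lemma}\label{lem:forget}
There are constants $C_0$ and $r_0\ge C_0^2$ with the following property. Let $r\ge r_0$ and $t=r^{3/2}$, and suppose that $B$ has distance at least $100t$ from $\{0,n+1\}$. Then there is a weight $w(\eta,\eta',\omega)\ge0$, symmetric in $\eta,\eta'$ and depending on them only through their steps in $R_B=\{x:|x-x_0|\le C_0r\}$, such that
\begin{enumerate}[(i)]
\item $w>0$ implies $\omega\in\Omega_t$ and $\Phi_th=\Phi_th'$;
\item $\EE_\omega w\in\{0,1\}$, and $\PP(\EE_\omega w=0)\lesssim r^{-2}$;
\item $\EE[(\EE_\omega w^2)^2]\lesssim1$.
\end{enumerate}
\end{lemma}

\subsection{An improved Poincar\'e inequality}
The ordinary Poincar\'e inequality is $\Var f\lesssim n^2\cE(f)$. It improves by a factor $T^{1/3}$ if $f$ can be approximately recovered from the outcome of a run, for all durations up to $T$. The error term $\Delta_t$ below will accommodate the population constraint.

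\begin{theorem}\label{thm:poincare}
Let $1\le T\le n$, and let $f$ map $\{-1,1\}^n$ to a Euclidean space, with $\cE(f)\le\gamma$. Suppose that for every $t\in[1,T]$ there are functions $Y_t(\eta,\omega)$ and $\Delta_t(\eta,\omega)$ with the following properties.
\begin{enumerate}[(a)]
\item $\EE[|f-Y_t|^2\one_{\Omega_t}]\le\gamma t$ and $\EE\Delta_t^2\le\gamma/(nT^{1/3})$.
\item If $\omega\in\Omega_t$ and two boundaries $h,h'$ with shapes $\eta,\eta'$ satisfy $\Phi_th=\Phi_th'$, then
\[
|Y_t(\eta,\omega)-Y_t(\eta',\omega)|\le|a(h)-a(h')|\,\Delta_t(\eta,\omega).
\]
\end{enumerate}
Then $\Var f\lesssim\gamma n^2T^{-1/3}$.
\end{theorem}

A first consequence is the order of the spectral gap of $P_tP_t^*$, which describes a forward run followed by a backward run.

\begin{theorem}\label{thm:tasep}
For $2\le t\le n$ we have $1-\|P_t\|_0\asymp t^{4/3}/n^2$.
\end{theorem}

The Dirichlet form alone gives the lower bound $t/n^2$. The improvement is not implied by \ref{F1}, because a fluctuation may spread superdiffusively and still be recoverable from the final state. The three results of this section are proved in Appendices \ref{app:forget}--\ref{app:tasep}.

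\section{Application to the district-to-district flow}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $20n\le A\le n^2$ and $0\le\lambda\le1$, and put
\[
\tau=n^2\Big(\lambda+\frac nA\Big)^{1/3}+\frac{\lambda A^2}{n^2}.
\]
\begin{enumerate}[(i)]
\item The district-to-district flow is irreducible, and $\tint\asymp\tau$.
\item If $\lambda\ge n/A$, then also $\trel\asymp\tau$.
\item The single node flip chain has $\tint=\trel\asymp n^2+A^2/n$. This lower bound holds for every $\pi$-reversible chain that changes one precinct at a time, at total rate at most $n$.
\end{enumerate}
\end{theorem}

The first term of $\tau$ is the time needed by the shape, and the second is the time needed by the population. Every $\lambda\in[0,n/A]$ gives the best order, $\tint\asymp n^{7/3}A^{-1/3}$. Multiplying by $n$ converts times into numbers of proposals. For a tight tolerance $A\asymp n$ there is no gain in order. This is consistent with the experiment in \cite{HMSW}, which used a tolerance of five precincts on a $10\times10$ grid, although with a different target measure.

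\begin{remark}
Let $\lambda\ge n/A$. From an initial law with density at most $M$, the flow is within $\delta$ of equilibrium in total variation after time $O(\tau\log(2M/\delta))$. Since $\log|\Xi|\lesssim n$, the worst-case mixing time is $O(n\tau)$. For $A\asymp n^2$ and $\lambda=n/A$, even this crude bound beats every reversible chain in (iii) by a factor of order $n^{1/3}$.
\end{remark}

On $\Xi$, Algorithm 4 of \cite{HMSW} proposes uniformly among the $N^\theta(h)$ legal flips in direction $\theta$. It accepts $h'$ with probability $\min\{1,N^\theta(h)/N^{-\theta}(h')\}$, and it reverses $\theta$ upon rejection or if there is no legal flip. A typical proposal is rejected with probability only $O(1/n)$. This is already enough to remove the gain for the shape.

\begin{proposition}\label{prop:normalized}
This renormalized algorithm, run at rate $n/2$, has $\tint\gtrsim n^2$.
\end{proposition}

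Theorem \ref{thm:main} and Proposition \ref{prop:normalized} are proved in Appendices \ref{app:main} and \ref{app:normalized}.

\section*{Discussion}

One momentum can change the order of the relaxation time of a district boundary, even when the district graph has no cycles. The gain is the cube root of the number of sweeps between reversals. In this model, therefore, a small rejection probability per proposal is not enough: rejections must be rare per sweep.

The theorem concerns two districts and boundaries of minimal length. It does not address the energy barriers between macroscopically different plans studied in \cite{NDS}, and it does not give the sharp worst-case mixing time in total variation. We expect the same law at positive temperature for flows that satisfy a balance identity like \eqref{eq:Z}. Our proof of Lemma \ref{lem:forget}, however, uses the special form of \eqref{eq:update}. Cycles of districts, along which runs could last longer than $A/n$, and the center-of-mass flow of \cite{HMSW} also remain to be analyzed.

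\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:forget}}\label{app:forget}
We first work on $\ZZ$, with rate-one clocks that agree with the given ones at $1,\dots,n-1$. The additional clocks are independent and are included in $\omega$. Extend $h$ and $h'$ to $\ZZ$ in the same way, and let $\Phi$ be the time-$t$ map on $\ZZ$. In Steps 1--3 we translate coordinates so that $x_0=0$.

\emph{Step 1: a criterion for forgetting.}
The update \eqref{eq:update} commutes with adding constants and with taking minima. Every path $h$ is the minimum of the wedges $h_y+|\cdot-y|$. This gives the envelope formula (compare \cite{Se})
\begin{equation}\label{eq:envelope}
(\Phi h)_x=\min_y\{h_y+d(y,x)\},\qquad d(y,\cdot)=\Phi(|\cdot-y|).
\end{equation}
For a single ring at $z$ the kernel is $|x-y|+2\cdot\one\{x=y=z\}$, which is symmetric. Exchanging the arguments of $d$ therefore amounts to reversing the order of the rings. Hence $\beta(y):=d(y,0)$ has the law of the process $\beta_t$ in \ref{F2}.

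An update sorts two adjacent steps, so it preserves the coordinatewise order of shapes. It follows that $x\mapsto d(y,x)-d(y',x)$ is nondecreasing whenever $y<y'$.

Let $h_*=\min_{|y|\le r}\min(h_y,h'_y)$. Suppose that $y_-<-r$ and $y_+>r$ satisfy
\begin{equation}\label{eq:shadow}
h_{y_\pm}+\beta(y_\pm)\le h_*+\min_{|y|\le r}\beta(y).
\end{equation}
By the monotonicity just noted, for $x\ge0$ the site $y_+$ does at least as well in \eqref{eq:envelope} as any $|y|\le r$. For $x\le0$ the same is true of $y_-$. This applies to both $h$ and $h'$, which agree for $|y|\ge r$. Thus \eqref{eq:shadow} implies $\Phi h=\Phi h'$.

\emph{Step 2: choice of $y_\pm$.}
Let $J=1000$, $C_0=4^{J+1}$ and $\ell_j=4^jr$ for $1\le j\le J$. Put
\[
K_j^\pm=\frac{h_{\pm2\ell_j}-h_*}{\sqrt{\ell_j}},\qquad K=\max\{0,\min_jK_j^+,\min_jK_j^-\}.
\]
Let $j_\pm$ be the smallest minimizing indices, and let $y_\pm=\pm2\ell_{j_\pm}$. Bounding a minimum by an average gives
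\[
\min_jK_j^+\le\frac1J\sum_j\frac{h_{2\ell_j}-h_r}{\sqrt{\ell_j}}+\frac{h_r-h_*}{J\sqrt r}.
\]
The first term is a linear combination of fair signs whose squared coefficients sum to at most $8/J$. In the second, $h_r-h_*$ is the larger of the maxima of two random walks of length $2r$. Hoeffding's inequality and its maximal version, applied on both sides of the block, give $\PP(K>s)\le6e^{-Js^2/64}$. Hence
\begin{equation}\label{eq:K}
\EE e^{8K^2}\lesssim1 .
\end{equation}

\emph{Step 3: the probability of forgetting.}
Fix $\eta,\eta'$ with $K^2\le\log r$. Consider the event
\[
G=\Big\{\beta(y_\pm)\le\min_{|y|\le r}\beta(y)-K\sqrt{\ell_{j_\pm}}\ \text{ for both signs}\Big\},
\]
which implies \eqref{eq:shadow}. We claim that $\PP(G)\gtrsim e^{-4K^2}$ if $r_0$ is large. We use a resampling argument in the spirit of \cite{CH}.

Let $q_t^+$ and $q_t^-$ be the transition probabilities of the upward and downward dynamics on paths that agree with the wedge $\vee=|\cdot|$ outside a finite set. Such a path has exactly one more valley than it has peaks. Comparing the densities of a trajectory and of its reversal gives
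\[
q_t^+(\vee,g)=e^{-t}q_t^-(g,\vee).
\]
The wedge is the lowest path and the downward dynamics preserves order. Hence the right side is a decreasing function of $g$.

Since $t=r^{3/2}$, \ref{F2} gives a constant $K_0$ such that, with probability at least $1/2$, we have $|\beta(y)-t/2|\le K_0\sqrt r$ for all $|y|\le C_0r$. Condition on the values of $\beta$ outside the two open intervals $\pm(\ell_{j_\pm},3\ell_{j_\pm})$, and suppose that they obey this bound. The conditional law inside has a decreasing density with respect to two independent uniform bridges. These form a distributive lattice. By the FKG inequality, every decreasing event is at least as likely as it is for the uniform bridges.

The event $G$ occurs if the midpoint of each bridge lies at least $(K+2K_0)\sqrt{\ell_{j_\pm}}$ below the mean of its endpoints. By Stirling's formula, for a uniform bridge this has probability $\gtrsim e^{-(K+2K_0+1)^2}$, uniformly in $K^2\le\log r$. Multiplying the two probabilities proves the claim.

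\emph{Step 4: return to the segment.}
In the original coordinates, put $p_\pm=x_0\pm\lceil50t\rceil$. Each of the intervals
\[
[0,p_-],\quad[p_-,x_0-r],\quad[x_0+r,p_+],\quad[p_+,n]
\]
has $k\ge30t$ interior sites. A disagreement between two coupled evolutions can cross such an interval only if these sites ring in order. This has probability at most $2t^k/k!\le e^{-t}$. If none of the four intervals can be crossed, then the evolutions on $\ZZ$ and on the segment agree on $[p_-,p_+]$, and the evolutions of $h$ and $h'$ agree outside it.

Let $G'$ be the intersection of this event with $G$ and $\Omega_t$. On $G'$ we have $\Phi_th=\Phi_th'$. Since $\PP(G)\gtrsim r^{-4}$, we have $\PP(G')\ge\PP(G)/2$ for large $r_0$. Set $w=\one_{G'}/\PP(G')$ if $K^2\le\log r$, and $w=0$ otherwise. Then $\EE_\omega w^2\lesssim e^{4K^2}$, and (ii) and (iii) follow from \eqref{eq:K}. \qed

\subsection{Proof of Theorem \ref{thm:poincare}}
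Let $\chi_U=\prod_{x\in U}\eta_x$ and $z(U)=\min U$, with $z(\emptyset)=n+1$. For $0<x<z(U)$ put $F_U(x)=\EE[f\eta_x\chi_U]$. Sorting the nonempty sets by their smallest element gives
\begin{equation}\label{eq:parseval}
\Var f=\sum_U\sum_{0<x<z(U)}|F_U(x)|^2\le n\sum_U\max_x|F_U(x)|^2 .
\end{equation}
This is the Fourier form of the martingale decomposition used in \cite{LY}. Sets with $z(U)=1$ contribute nothing and are omitted from now on.

Let $\ell$ be the largest power of two not exceeding $T^{2/3}$, and let $r\le\ell$ be a power of two. Let $\cV_r(U)$ consist of the intervals $(kr,(k+1)r]\subset(0,z(U))$ at distance at least $100r^{3/2}$ from $\{0,z(U)\}$. For two consecutive intervals $I,I'$ of this form and $B=I\cup I'$, define
\[
H_B=\frac1{\sqrt{2r}}\Big(\sum_{x\in I}\eta_x-\sum_{x\in I'}\eta_x\Big),\qquad Q_r(U)=\sum_B\big|\EE[fH_B\chi_U]\big|^2 .
\]
The last sum is over consecutive pairs in $\cV_r(U)$.

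\emph{Step 1: one scale.} We show that
\begin{equation}\label{eq:Q}
\sum_UQ_r(U)\lesssim\gamma r^{3/2}.
\end{equation}
Let $B$ range over the blocks formed from $\cV_r(\emptyset)$, and let $\EE_B$ average over permutations of the steps in $B$. By \ref{F3} and \eqref{eq:form},
\begin{equation}\label{eq:localgap}
\sum_B\|f-\EE_Bf\|^2\lesssim r^2\gamma .
\end{equation}
For $U$ to the right of $B$, the functions $H_B\chi_U$ are orthonormal and are annihilated by $\EE_B$. So Bessel's inequality gives \eqref{eq:Q} for $r<r_0$.

Now let $r\ge r_0$ and $t=r^{3/2}\le T$. With the weight of Lemma \ref{lem:forget}, define
\[
\nabla H_B=H_B(\eta)-H_B(\eta'),\qquad g_B(\eta,\omega)=\EE_{\eta'}[w\,\nabla H_B],\qquad e_B=H_B-\EE_\omega g_B .
\]
Both $g_B$ and $e_B$ depend on $\eta$ only through $R_B$. By the symmetry of $w$, both are annihilated by $\EE_B$. Moreover, $e_B=\EE_{\eta'}[\one\{\EE_\omega w=0\}\nabla H_B]$. The difference $\delta=a(h)-a(h')$ is a linear combination of the $\eta_x-\eta'_x$, $x\in B$, with coefficients $O(r)$. Khintchine's inequality, Cauchy--Schwarz and Lemma \ref{lem:forget} therefore give
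\begin{equation}\label{eq:moments}
\|g_B\|^2\lesssim1,\qquad\|e_B\|^2\lesssim1/r,\qquad\EE[w^2(\nabla H_B)^2\delta^2]\lesssim r^3 .
\end{equation}

Let $\cG_B$ be generated by the steps to the right of $R_B$, and put
\[
k_B=\EE[f(H_B-e_B)\mid\cG_B],\qquad G=\sum_Bk_Bg_B,\qquad\Sigma=\sum_B\|k_B\|^2=\EE[f\cdot G].
\]
If $R_{B'}$ lies entirely to the right of $R_B$, then $k_B\cdot k_{B'}\,g_{B'}$ does not involve the steps in $B$. The terms of $G$ indexed by $B$ and $B'$ are then orthogonal. Each window meets boundedly many others, and $k_B$ is independent of $g_B$. Hence $\|G\|^2\lesssim\Sigma$. Since $G$ vanishes outside $\Omega_t$, assumption (a) gives
\[
|\EE[(f-Y_t)\cdot G]|\lesssim(\gamma t\Sigma)^{1/2}.
\]
The pair $(\eta,\eta')$ is exchangeable, and $k_B$ is independent of $(w,\nabla H_B,\delta)$. So (b) and \eqref{eq:moments} give
\[
|\EE[Y_t\cdot k_Bg_B]|=\frac12\Big|\EE\big[k_B\cdot(Y_t(\eta,\omega)-Y_t(\eta',\omega))\,w\,\nabla H_B\big]\Big|\lesssim r^{3/2}\|k_B\|\,\|\Delta_t\|.
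\]
There are at most $n/r$ blocks, and $r^{1/2}\le T^{1/3}$. Therefore
\[
|\EE[Y_t\cdot G]|^2\lesssim nr^2\|\Delta_t\|^2\,\Sigma\le\gamma r^{3/2}\Sigma .
\]
Adding the two estimates yields $\Sigma\lesssim\gamma r^{3/2}$.

Finally, $\|\EE[fe_B\mid\cG_B]\|\le\|e_B\|\,\|f-\EE_Bf\|$. By \eqref{eq:localgap} and \eqref{eq:moments}, the squares of these terms sum to $O(\gamma r)$. Hence
\[
\sum_B\|\EE[fH_B\mid\cG_B]\|^2\lesssim\gamma r^{3/2}.
\]
If $B$ occurs in $Q_r(U)$, then $U$ lies to the right of $R_B$, because $r\ge C_0^2$. Parseval's identity now gives \eqref{eq:Q}.

\emph{Step 2: combining the scales.}
Put
\[
Q_0(U)=|F_U(1)|^2+\sum_{x=1}^{z(U)-2}|F_U(x+1)-F_U(x)|^2 .
\]
Expanding \eqref{eq:form} in the basis $(\chi_U)$ gives $\sum_UQ_0(U)\lesssim\gamma$.

Fix $U$. Let $\osc_r$ be the diameter of the set of averages of $F_U$ over the members of $\cV_s(U)$, $r\le s\le\ell$. Take it to be zero if there are none. The averages over consecutive members of $\cV_r(U)$ differ by $(2/r)^{1/2}|\EE[fH_B\chi_U]|$. By Cauchy--Schwarz,
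\[
\osc_\ell\lesssim n^{1/2}\ell^{-1}Q_\ell(U)^{1/2}.
\]
For $r<\ell$, the members of $\cV_r(U)$ form a consecutive family. It contains both halves of every member of $\cV_{2r}(U)$, and only $O(r^{1/2})$ other intervals. Hence
\[
\osc_r\le\osc_{2r}+\,O\big(r^{-1/4}Q_r(U)^{1/2}\big).
\]
The family $\cV_1(U)$ omits only boundedly many sites at each end, so $\max|F_U|\lesssim\osc_1+Q_0(U)^{1/2}$. Minkowski's inequality in $U$ and \eqref{eq:Q} now give
\[
\Big(\sum_U\max|F_U|^2\Big)^{1/2}\lesssim\gamma^{1/2}\Big(1+\sum_{r<\ell}r^{1/2}+n^{1/2}\ell^{-1/4}\Big)\lesssim\gamma^{1/2}n^{1/2}\ell^{-1/4},
\]
because the sum is over powers of two and $\ell^{3/2}\le n$. Inserting this in \eqref{eq:parseval} proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:tasep}}\label{app:tasep}
The slow observable in all our estimates for the shape is
\[
\psi(\eta)=\sum_x\varphi_x\eta_x,\qquad\varphi_x=(1-|4x/n-2|)_+ .
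\]
By summation by parts, it compares the southern populations of two vertical bands. We have $\Var\psi\asymp n$, and one flip changes $\psi$ by $O(1/n)$.

\begin{lemma}\label{lem:increments}
For $1\le t\le64n$ and $\eta(0)\sim\mu$,
\[
\EE\sup_{s\le t}|\psi(\eta(s))-\psi(\eta(0))|^2\lesssim t^{4/3}/n .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:tasep}]
The lemma gives $\langle\psi,P_t\psi\rangle\ge(1-O(t^{4/3}/n^2))\|\psi\|^2$. This is the upper bound on $1-\|P_t\|_0$.

For the lower bound, let $g$ have mean zero and norm one, and put
\[
\varepsilon=1-\|P_t^*g\|^2=2\int_0^t\cE(P_s^*g)\,ds .
\]
By the weak Hardy--Littlewood maximal inequality, there is $s\le t/2$ such that $f=P_s^*g$ satisfies
\[
\|f\|^2-\|P_v^*f\|^2\lesssim\varepsilon v/t\qquad\text{for all }0<v\le t/2 .
\]
Letting $v\to0$ gives $\cE(f)\lesssim\varepsilon/t$. The left side equals $\EE|f-Y_v|^2$, where $Y_v=(P_v^*f)(\eta(v))$ is the conditional expectation of $f(\eta(0))$ given $\eta(v)$. Theorem \ref{thm:poincare} applies with $T=t/2$ and $\Delta_v=0$. It gives $1-\varepsilon\le\Var f\lesssim\varepsilon n^2/t^{4/3}$, and hence $\varepsilon\gtrsim t^{4/3}/n^2$.
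\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:increments}]
Let $X$ have the distribution in \ref{F1}. On $\ZZ$, the mean square increment of $\psi$ over time $t$ is
\[
\EE\sum_x(\varphi_{x+X}-\varphi_x)^2\lesssim\EE X^2/n\lesssim t^{4/3}/n .
\]
For $t\le n/200$, the evolutions on $\ZZ$ and on the segment agree on the support of $\varphi$, except with probability $e^{-cn}$. This follows as in Step 4 of Appendix \ref{app:forget}. The bound therefore holds on the segment. By stationarity and the triangle inequality it extends to $t\le128n$.

On a unit time interval, $\psi$ changes by a martingale of variance $2\cE(\psi)\lesssim1/n$ plus the integral of
\[
L\psi=2\sum_x(\varphi_x-\varphi_{x+1})c_x^+ .
\]
This sum has mean zero and variance $O(1/n)$. By Doob's inequality, the supremum of the increment over a unit interval has mean square $O(1/n)$. For $t=2^p$, dyadic chaining then bounds the $L^2$ norm of the supremum over $[0,t]$ by a constant times
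\[
(t/n)^{1/2}+\sum_{j=0}^p\big(2^{p-j}\,2^{4j/3}/n\big)^{1/2}\lesssim(t^{4/3}/n)^{1/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
We first state two lemmas that separate the shape from the population. Their proofs are at the end of this subsection.

\begin{lemma}\label{lem:loops}
For functions $f,g$ of the shape and $v$ on $\Xi$,
\begin{enumerate}[(i)]
\item $|\langle g,Lf\rangle|\lesssim n\,\cE(f)^{1/2}\cE(g)^{1/2}$;
\item $\pi\big[(v(h+2)-v(h))^2\,\one\{h+2\in\Xi\}\big]\lesssim n\,\cE_\Xi(v)$;
\item $\Var f\lesssim n^2\cE(f)$ and $n\|f\|^2\lesssim\EE[Zf^2]+n^2\cE(f)$.
\end{enumerate}
\end{lemma}

Let $\kappa(i)=(1-|i|/m)_+$. For $v$ on $\Xi$ and integers $|b|\le A-m$, interpolate linearly between vertical translates by setting
\[
\widetilde v_b(\eta)=\sum_{h\text{ of shape }\eta}\kappa(b-a(h))\,v(h).
\]
For a family $u=(u_b)$, write $\partial u_b=u_{b+1}-u_b$. For a set $I$ of integers, write
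\[
\|u\|_I^2=\frac1A\sum_{b\in I}\|u_b\|^2,\qquad\cE_I(u)=\frac1A\sum_{b\in I}\cE(u_b).
\]
We use the integer intervals $I_*=[-A+m,A-m-1]$ and $I_0=[-A+m,A/2]$.

\begin{lemma}\label{lem:interp}
We have $\|\widetilde v\|_{I_*}\lesssim\|v\|_\pi$, $\|\partial\widetilde v\|_{I_*}^2\lesssim\cE_\Xi(v)/n$ and $\cE_{I_*}(\widetilde v)\lesssim\cE_\Xi(v)$. Moreover, for every constant $c$,
\begin{equation}\label{eq:back}
\|(v-c)\one\{a\le A/4\}\|_\pi^2\lesssim\|\widetilde v-c\|_{I_0}^2+n\,\cE_\Xi(v).
\end{equation}
The same bound holds with $\{a\ge-A/4\}$ and $-I_0$.
\end{lemma}

\subsubsection*{The reversible chain}
Lemmas \ref{lem:loops}(iii) and \ref{lem:interp} give
\[
\frac1A\sum_{|b|\le A-m}\Var\widetilde v_b\lesssim n^2\cE_\Xi(v),\qquad
\max_{b,b'}|\EE\widetilde v_b-\EE\widetilde v_{b'}|^2\lesssim\frac{A^2}n\,\cE_\Xi(v).
\]
By \eqref{eq:back} and its mirror image, $\Var_\pi v\lesssim(n^2+A^2/n)\cE_\Xi(v)$. Conversely, consider any reversible chain as in part (iii) of the theorem. The functions $\psi$ and $a$ have Dirichlet forms $O(1/n)$ and $O(n)$, and their variances are of order $n$ and $A^2$. This proves (iii).

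\subsubsection*{A variational formula}
If $\langle f,\cL f\rangle=0$, then $f_+$ and $f_-$ are constant by (iii), and they agree where $|a|=A$. So the flow is irreducible. Split functions into their even and odd parts in $\theta$. By \eqref{eq:gen} and skew detailed balance,
\[
-\cL=\begin{pmatrix}-\cS&\mathsf B^*\\-\mathsf B&\mathsf O\end{pmatrix},\qquad
\mathsf B=\frac{L_\Xi^+-L_\Xi^-}2,\qquad\mathsf O=-\cS+D_++D_- .
\]
The operator $\mathsf O$ is positive definite. Taking the Schur complement gives
\begin{equation}\label{eq:schur}
\tint=\sup_{u\text{ nonconstant}}\frac{\Var_\pi u}{\mathcal D(u)},\qquad
\mathcal D(u)=\cE_\Xi(u)+\langle\mathsf Bu,\mathsf O^{-1}\mathsf Bu\rangle_\pi .
\end{equation}
In particular, $\tint$ is nondecreasing in $\lambda$, as in \cite{AL}. For $\lambda\le n/A$ the order of $\tau$ does not depend on $\lambda$. It therefore suffices to prove $\trel\lesssim\tau$ for $\lambda\ge n/A$, and $\tint\gtrsim\tau$ for all $\lambda\in[0,1]$.

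\subsubsection*{The upper bound}
Let $\lambda\ge n/A$, and note that $\lambda\tau\ge1$. We first bound the singular value gap (see \cite{C,EL}) by showing that
\begin{equation}\label{eq:sing}
\|\cL f\|\gtrsim\|f\|/\tau\qquad\text{for all mean-zero }f .
\end{equation}
Take $f$ real with $\|f\|=1$, and put $\gamma=\|\cL f\|$. We may assume that $\gamma\le\lambda$. From $\langle f,-\cL f\rangle\le\gamma$ we get
\begin{equation}\label{eq:apriori}
\cE_\Xi(f_\pm)\lesssim\gamma,\qquad\|f_+-f_-\|_\pi^2\lesssim\gamma/\lambda .
\end{equation}
The function $\rho=L_\Xi^+f_+$ vanishes on $\{a=A\}$. Elsewhere it equals $(\cL f)_+-\lambda(f_--f_+)$. Hence $\|\rho\|_\pi^2\lesssim\lambda\gamma$. Define
\[
T=\min\Big\{\frac1\lambda,\frac A{20n}\Big\}\asymp\frac1\lambda,\qquad
\Lambda=\lceil nT^{1/3}\rceil,\qquad I_1=[-A+m,A/2+3nT].
\]
Then $1\le T\le n$ and $A/2+3nT+\Lambda+m+1<A$. So all indices below lie in $I_*$.

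\emph{Step 1: regularity in the population.}
Let $u=\widetilde{f_+}$. An upward flip increases $a$ by one, so
\[
\sum_xc_x^+(\eta)\big(u_{b+1}(\eta^x)-u_b(\eta)\big)=\widetilde\rho_b(\eta).
\]
Equivalently,
\begin{equation}\label{eq:transport}
Z\,\partial u_b=\widetilde\rho_b-Lu_{b+1}.
\end{equation}
Fix $0\le j\le\Lambda$ and put $G_b=u_{b+j}-u_b$. Sum \eqref{eq:transport} from $b$ to $b+j-1$, take the inner product with $G_b$, and sum over $b\in I_1$. Lemma \ref{lem:loops}(i) and (iii), with Lemma \ref{lem:interp}, give
\[
n\|G\|_{I_1}^2\lesssim j(\lambda\gamma)^{1/2}\|G\|_{I_1}+jn\gamma+n^2\gamma .
\]
Thus $\|G\|_{I_1}^2\lesssim\gamma(j^2\lambda/n^2+j+n)\lesssim\gamma\Lambda$. The averages $F_b=\Lambda^{-1}\sum_{j=0}^{\Lambda-1}u_{b+j}$ have $\partial F_b=(u_{b+\Lambda}-u_b)/\Lambda$. They therefore satisfy
\begin{equation}\label{eq:smooth}
\|F-u\|_{I_0}^2\lesssim\gamma\Lambda,\qquad\|\partial F\|_{I_1}^2\lesssim\gamma/\Lambda,\qquad\cE_{I_0}(F)\lesssim\gamma .
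\end{equation}

\emph{Step 2: the shape.}
We apply Theorem \ref{thm:poincare} to the vector $A^{-1/2}(F_b)_{b\in I_0}$. For $t\le T$, let $\alpha_t=a(\Phi_th)-a(h)$. This depends only on $\eta$ and $\omega$, and it lies in $[0,3nT]$ on $\Omega_t$. On $\Omega_t$ define
\[
Y_t=A^{-1/2}\big(F_{b+\alpha_t}(\eta(t))\big)_{b\in I_0},\qquad
\Delta_t^2=\frac1A\sum_{b\in I_1}|\partial F_b(\eta(t))|^2,
\]
and let both vanish outside $\Omega_t$.

If $\Phi_th=\Phi_th'$, then the final shapes agree, and the two values of $\alpha_t$ differ by $|a(h)-a(h')|$. So (b) follows from the triangle inequality. Stationarity and \eqref{eq:smooth} give $\EE\Delta_t^2\lesssim\gamma/\Lambda$.

Since $\Phi_t$ commutes with vertical translations,
\[
F_{b+\alpha_t}(\eta(t))-F_b(\eta)=\frac1\Lambda\sum_{j=0}^{\Lambda-1}\ \sum_{h\text{ of shape }\eta}\kappa(b+j-a(h))\big(f_+(\Phi_th)-f_+(h)\big).
\]
On $\Omega_t$, every $h$ that contributes has $a(\Phi_th)<A$. The flow $X_s$ started from $(h,1)$ thus follows $\Phi_s$ up to time $t$, unless an additional reversal occurs. There is no such reversal with probability $e^{-\lambda t}\ge e^{-1}$, independently of $\omega$. Jensen's inequality now gives, with $X$ stationary,
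\[
\EE\big[|A^{-1/2}(F_b)_{b\in I_0}-Y_t|^2\one_{\Omega_t}\big]\lesssim\EE|f(X_t)-f(X_0)|^2=2\langle f,f-e^{t\cL}f\rangle\le2\gamma t .
\]
So (a) holds with a constant multiple of $\gamma$. Theorem \ref{thm:poincare} and \eqref{eq:smooth} yield
\begin{equation}\label{eq:shapevar}
\frac1A\sum_{b\in I_0}\Var u_b\lesssim\gamma(n^2T^{-1/3}+\Lambda)\lesssim\gamma\tau .
\end{equation}

\emph{Step 3: the population.}
Let $\bar u_b=\EE[Zu_b]/\EE Z$. Since $Z\le2\EE Z$, we have $|\bar u_b-\EE u_b|^2\lesssim\Var u_b$. Taking expectations in \eqref{eq:transport} gives $\partial\bar u_b=4\EE\widetilde\rho_b/m$. The squared oscillation of $\bar u$ is therefore $O(\lambda\gamma A^2/n^2)$. By \eqref{eq:shapevar} and \eqref{eq:back}, there is a constant $c_+$ with
\[
\|(f_+-c_+)\one\{a\le A/4\}\|_\pi^2\lesssim\gamma\tau .
\]
Exchanging up and down in the argument gives the same bound for $f_--c_-$ on $\{a\ge-A/4\}$. The two regions overlap in a set of probability $\gtrsim1$. Also $\|f_+-f_-\|_\pi^2\lesssim\gamma\tau$ by \eqref{eq:apriori}. Hence $|c_+-c_-|^2\lesssim\gamma\tau$, and $1=\Var f\lesssim\gamma\tau$. This proves \eqref{eq:sing}, which extends to complex $f$ because $\cL$ is real.

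\emph{Step 4: the semigroup.}
Let $f$ be complex, with mean zero and norm one. For real $s$, suppose that $\varepsilon=\|(\cL-is)f\|\le\lambda/2$. Taking the real part of $\langle f,(\cL-is)f\rangle$ shows that the odd part of $f$ has squared norm at most $\varepsilon/(2\lambda)\le1/4$. Thus $\langle\mathsf Jf,f\rangle\ge1/2$. By skew detailed balance, $\langle\mathsf Jf,\cL f\rangle$ is real. It follows that $|s|\le2\varepsilon$ and $\|\cL f\|\le3\varepsilon$. Together with \eqref{eq:sing}, this gives
\[
\Psi:=\inf_{s,f}\|(\cL-is)f\|\gtrsim\min\{\lambda,1/\tau\}=1/\tau .
\]
Wei's theorem \cite[Theorem 1.3]{W} states that a contraction semigroup on a Hilbert space has norm at most $e^{\pi/2-\Psi t}$, where $\Psi$ is defined from its generator as above. We apply it on mean-zero functions and obtain $\trel\lesssim\tau$.

\subsubsection*{The lower bound}
Suppose that $\lambda>0$. We have $\cE_\Xi(a)\lesssim n$, $|\mathsf Ba|\lesssim n$ and $\mathsf O\ge2\lambda$. So $\mathcal D(a)\lesssim n^2/\lambda$, and $\tint\gtrsim\lambda A^2/n^2$.

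Now let $\lambda\in[0,1]$ and put $T=(\lambda+n/A)^{-1}$. It remains to show that $\tint\gtrsim n^2T^{-1/3}$. Run the chain with generator $L_\Xi^+$, which stops on $\{a=A\}$, up to an independent exponential time $\zeta$ of rate $\lambda$. If $\lambda=0$, take $\zeta=\infty$. Let $u(h)$ and $v(h)$ be the mean and the variance of the final value of $\psi$. Let $V(h)$ be the mean square of its increment, so that $V=v+(u-\psi)^2$. The backward equations for the first two moments give
\[
L_\Xi^+u=\lambda(u-\psi),\qquad
L_\Xi^+v=\lambda v-\lambda(u-\psi)^2-\big(L_\Xi^+u^2-2uL_\Xi^+u\big).
\]
Since $v=0$ on $\{a=A\}$, \eqref{eq:Z} gives $\pi[L_\Xi^+v]=-\pi[Zv\,\one\{a=-A\}]$. Averaging the second equation therefore yields
\[
2\cE_\Xi(u)+\lambda\|u-\psi\|_\pi^2=\pi[D_-v].
\]
Moreover, $\mathsf Bu=\lambda(u-\psi)-\cS u$ and $\mathsf O\ge-\cS+2\lambda$. By Cauchy--Schwarz,
\[
\langle\mathsf Bu,\mathsf O^{-1}\mathsf Bu\rangle_\pi\le\cE_\Xi(u)+\lambda\|u-\psi\|_\pi^2 .
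\]
We conclude that
\begin{equation}\label{eq:Du}
\mathcal D(u)\le\pi[D_-V].
\end{equation}

To bound $V$, let $W_k^\pm(\eta)$ be the expected maximal squared increment of $\psi$ during the first $k$ flips of the unconstrained upward or downward flow. We claim that
\begin{equation}\label{eq:W}
\EE W_k^\pm\lesssim(k/n)^{4/3}/n\qquad(n\le k\le2n^2).
\end{equation}
Indeed, the shape has law $\mu$ after each ring, and $\mu(Z<n/8)\le e^{-cn}$. A ring produces a flip with conditional probability $Z/n$. Outside an event of probability $e^{-c'n}$, the first $16k$ rings therefore produce $k$ flips and occur by time $32k/n$. Lemma \ref{lem:increments} gives \eqref{eq:W}, and the downward case is symmetric.

The number $N$ of rings before $\zeta$ is geometric with mean $n/\lambda$, or infinite if $\lambda=0$. It is independent of the sequence of flips. Hence $V$ is at most the average of $W_k^+$ over the random index $k=\max\{n,\min(N,2A)\}$, which satisfies $\EE(k/n)^{4/3}\lesssim T^{4/3}$. In particular, $\pi[V]\lesssim T^{4/3}/n$.

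For the contribution of $\{a=-A\}$ to \eqref{eq:Du}, let $\nu_j(h)=Z(h)\one\{a(h)=j\}$. We have $c_x^+(h)=c_x^-(h^x)$. Thus one upward flip maps $\nu_j$ to $\nu_{j+1}$, and its time reversal is one downward flip. Viewing the trajectory from its $j$th flip gives
\[
\nu_{-A}[W_k^+]\lesssim\nu_{-A+j}[W_k^++W_k^-]\qquad(0\le j\le n\le k).
\]
Each shape has exactly one translate with $-A\le a\le-A+n$. Averaging over $j$ therefore gives $\nu_{-A}[W_k^+]\lesssim2^n\EE[W_k^++W_k^-]$. Since $|\Xi|\asymp2^nA/n$, \eqref{eq:Du} and \eqref{eq:W} imply
\[
\mathcal D(u)\lesssim\Big(\lambda+\frac nA\Big)\frac{T^{4/3}}n=\frac{T^{1/3}}n .
\]
Finally, $\|u-\psi\|_\pi^2\le\pi[V]\lesssim n^{1/3}$, so $\Var_\pi u\asymp n$. By \eqref{eq:schur}, $\tint\gtrsim n^2T^{-1/3}$. This proves Theorem \ref{thm:main}. \qed

\medskip
It remains to prove the two lemmas.

\begin{proof}[Proof of Lemma \ref{lem:loops}]
We use a decomposition into cycles, as in \cite{V}. Given a word in $\{-1,1\}^{n-1}$, insert a marked step $-1$ at its left end. Move the mark to the right end by adjacent exchanges and change it to $+1$. Then move it back and change it to $-1$. Discard the exchanges of equal steps. What remains is a cycle of $m$ upward flips of the shape, which takes a boundary $h$ to $h+2$.

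Each interior flip occurs twice among these cycles, because either of the exchanged steps can be the mark. Each flip at an end occurs once. The rates $c_x^+$ are thus obtained by giving every cycle the weight $1/2$. On a cycle $(v_i)$ we may subtract $g(v_0)$ from $g$, which gives
\[
\Big|\sum_ig(v_i)(f(v_{i+1})-f(v_i))\Big|\le m\Big(\sum_i|g(v_{i+1})-g(v_i)|^2\Big)^{1/2}\Big(\sum_i|f(v_{i+1})-f(v_i)|^2\Big)^{1/2}.
\]
Summing over the cycles proves (i).

For (ii), join $h$ to $h+2$ along the cycle of the word $(\eta_2,\dots,\eta_n)$. This path has length $m$. It stays in $\Xi$, because $a$ increases along it. Each flip of $\Xi$ lies on at most four such paths, so Cauchy--Schwarz proves (ii).

For (iii), let $s_x$ change the sign of $\eta_x$. It is a product of fewer than $2n$ of the maps $\sigma_y$, each used at most twice. Hence $\|f\circ s_x-f\|^2\lesssim n\cE(f)$, and the Efron--Stein inequality gives the first bound. Also
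\[
|\EE[\eta_x\eta_{x+1}f^2]|=\tfrac12\big|\EE[\eta_x\eta_{x+1}(f^2-f^2\circ s_x)]\big|\lesssim\|f\|\,(n\cE(f))^{1/2}.
\]
By \eqref{eq:Z}, it follows that $n\|f\|^2\lesssim\EE[Zf^2]+n^{3/2}\|f\|\,\cE(f)^{1/2}$. This implies the second bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:interp}]
The weights $\kappa(b-a(h))$ sum to $1$ over the translates $h$ of a shape, and to $m$ over $b$. The first bound follows from Jensen's inequality and $|\Xi|\asymp2^nA/m$.

If $a(h)\le b<a(h)+m$, then $\partial\widetilde v_b(\eta)=(v(h+2)-v(h))/m$. The second bound thus follows from Lemma \ref{lem:loops}(ii).

For the third bound, let $x$ be a valley and write
\[
\widetilde v_b(\eta^x)-\widetilde v_b(\eta)=\sum_{h\text{ of shape }\eta}\kappa(b-a(h))\big(v(h^x)-v(h)\big)-\partial\widetilde v_b(\eta^x).
\]
The first term contributes $O(\cE_\Xi(v))$ to $\cE_{I_*}(\widetilde v)$, by Jensen's inequality. The second contributes $O(n\|\partial\widetilde v\|_{I_*}^2)$, which is also $O(\cE_\Xi(v))$.

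For \eqref{eq:back}, suppose that $-A+m\le a(h)\le A/4$. Each of the $m$ integers $b\in[a(h),a(h)+m)$ lies in $I_0$ and satisfies
\[
|v(h)-c|\le|\widetilde v_b(\eta)-c|+|v(h+2)-v(h)|.
\]
Square this, average over $b$, sum over $h$, and use Lemma \ref{lem:loops}(ii). If $a(h)<-A+m$, first replace $h$ by $h+2$, again using Lemma \ref{lem:loops}(ii). The mirror statement is proved in the same way.
\end{proof}

\subsection{Proof of Proposition \ref{prop:normalized}}\label{app:normalized}
The generator again has the form \eqref{eq:gen}. A flip between $h<h'$ now has rate $n/(2\max\{N^+(h),N^-(h')\})\gtrsim1$ in either direction, and $D_\pm$ are the reversal rates. Skew detailed balance holds, so \eqref{eq:schur} applies to the corresponding operators. The Dirichlet form of $\psi$ is $O(1/n)$, and $|\mathsf B\psi|\lesssim1$. It suffices to prove that $\langle\mathsf B\psi,\mathsf O^{-1}\mathsf B\psi\rangle_\pi\lesssim1/n$. We split $\mathsf B\psi$ into its restrictions to three sets.

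On $\{|a|=A\}$ we have $D_++D_-\ge n/2$. Since $\mathsf O\ge D_++D_-$, this set contributes $O(1/n)$.

Call $h$ \emph{typical} if $|a(h)|<A$ and each of the patterns $(-,-,+,+)$ and $(+,+,-,-)$ occurs at least $n/20$ times in its shape. Flipping the middle of the first pattern adds a peak, and flipping the middle of the second adds a valley. Choose $\theta$ with $N^\theta(h)\le N^{-\theta}(h)$. Then a positive fraction of the proposals in direction $\theta$ are each rejected with probability $\gtrsim1/n$. So $D_++D_-\gtrsim1$ on typical plans.

At a typical plan, all flip rates in both directions equal $n/(2N^+(h))+O(1/n)$, and $N^+(h)\asymp n$. Hence
\[
|\mathsf B\psi|\lesssim\Big|\sum_x(\varphi_x-\varphi_{x+1})\one\{\eta_x\ne\eta_{x+1}\}\Big|+\frac1n .
\]
The right side has mean square $O(1/n)$, so the typical plans contribute $O(1/n)$.

The remaining plans have probability at most $e^{-cn}$. By Theorem \ref{thm:main}(iii) and comparison of rates, the symmetrized chain has spectral gap $\gtrsim n^{-3}$. Also $D_++D_-\gtrsim1$ on a set of probability at least $1/2$. Therefore $\mathsf O\gtrsim n^{-3}$, and these plans contribute $O(n^3e^{-cn})$. Thus $\mathcal D(\psi)\lesssim1/n$, and $\tint\gtrsim n^2$. \qed

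\end{document}
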